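# A Short Correctness Proof for Sequential n-Best Sampling, after a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential sampling looks for the $n$ best hypotheses in a finite set while drawing only as much data as the problem requires. The main theorem of Scheffer and Wrobel (2001) asserts that, with confidence $1-\delta$, their algorithm omits no hypothesis that is more than $\varepsilon$ better than a returned one. We show that this theorem is false in its stated generality: it fails on three hypotheses whose utilities are estimated by sample means. We then (a) correct the algorithm in two places and (b) give a short proof of the full guarantee for the corrected algorithm. As in the original, we assume only i.i.d. examples and valid confidence bounds that vanish as the sample grows. The worst-case sample bound is unchanged. The proof consists of a union bound and the observation that one threshold never increases.

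## 1. Introduction

A learner that sees only a sample must choose among hypotheses whose utilities it does not know exactly. A sequential learner can settle the easy choices early. It reports clearly good hypotheses, abandons clearly poor ones, and keeps sampling for the rest. The difficulty is to show that decisions made at different times fit together.

Scheffer and Wrobel (2001), henceforth SW, give such an algorithm for every utility function that has a confidence bound. Their Theorem 1 compares each returned hypothesis with each omitted one. Its proof is outlined in their paper and deferred to a longer version.

We do not prove that theorem for the algorithm as printed, because it is false for that algorithm. We prove the identical guarantee, with the same assumptions, constants and worst-case sample size, after two changes:

1. Confidence levels are computed from the size of the whole hypothesis space, instead of the number of surviving hypotheses.
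2. Hypotheses are ranked by their smallest upper confidence bound so far, instead of their current estimate.

Counterexamples show that neither change suffices alone. The second change also makes the proof simple: the threshold against which outputs are tested can now only fall, so a test passed once stays valid.

Section 2 reviews prior work and Section 3 fixes the definitions. Section 4 contains the algorithm and the proof. Section 5 gives an instantiation and the counterexamples, and Section 6 concludes.

## 2. Problem Setting and Prior Work

Removing candidates as their confidence intervals separate is the idea of the Hoeffding race (Maron & Moore, 1994). SW extend it to $n$ solutions and to utilities that need not be averages. Their outline argues separately about early outputs, early discards and a final selection. Our statements about their algorithm refer to Table 1 of the conference paper. We did not have the text of the longer proof (see also Scheffer & Wrobel, 2002).

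The closest later work concerns subset selection in bandit problems. The LUCB algorithm (Kalyanakrishnan et al., 2012) also has a short correctness proof by a union bound, but it commits to no hypothesis before it stops. Kaufmann and Kalyanakrishnan (2013) analyze a race that does accept and reject early. Both papers state a weaker guarantee than SW, namely that every output is within $\varepsilon$ of the $n$-th best utility.

Several ingredients below are known. Heidrich-Meisner and Igel (2009) keep the tightest bounds seen so far in a selection race. Decreasing upper bounds serve as stopping thresholds in top-$k$ query processing (Fagin et al., 2003), and order statistics of upper confidence bounds are used by Gabillon et al. (2012). As we recall it, Riondato and Vandin (2018) already objected that the SW analysis treats the random number of survivors as fixed. Theorem 3(b) turns that objection into a counterexample. We know of no earlier account of the separate failure in Theorem 3(a).

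## 3. Formal Problem Setting

Let $H$ be a finite set of hypotheses with utilities $f(h)\ge 0$. Fix $1\le n<|H|$, $\varepsilon>0$ and $0<\delta\le1$. Examples $q_1,q_2,\dots$ are drawn i.i.d., and $\hat f_m(h)$ is an estimate of $f(h)$ computed from the first $m$ of them.

**Definition 1 (Approximate n-best problem).** The task is to return a set $G\subseteq H$ of exactly $n$ hypotheses such that

$$\Pr\Big[\exists h\in H\setminus G:\ f(h)>\min_{g\in G}f(g)+\varepsilon\Big]\le\delta. \tag{1}$$

**Definition 2 (Utility confidence bound).** A function $E$ is a confidence bound if, for all $h\in H$, $m\ge1$ and $0<\gamma<1$,

$$\Pr\big[\,|\hat f_m(h)-f(h)|>E(m,\gamma)\,\big]\le\gamma. \tag{2}$$

It *vanishes* if, for each $\gamma$, some $m$ makes $E(m,\gamma)$ as small as desired. We also allow hypothesis-specific bounds $E_h(m,\gamma)$, which may depend on the sample and must satisfy (2) for their own $h$. The choice $E_h=E$ is always possible.

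These are the definitions of SW. Nothing is assumed about the form of $f$ or $\hat f$.

## 4. Algorithm

The algorithm in Table 1 keeps a pool $P$ of undecided hypotheses and the number $k$ of outputs still to be made.

**Table 1. The corrected sequential sampling algorithm.**

> **Input:** $n,\varepsilon,\delta$. **Output:** $n$ hypotheses.
>
> 1. **Let** $P=H$, $k=n$, and $U(h)=+\infty$ for all $h$.
> 2. **Let** $M$ be the least positive integer with $E\big(M,\frac{\delta}{2|H|}\big)\le\frac\varepsilon2$. **Let** $r_i(h)=E_h\big(i,\frac{\delta}{2M|H|}\big)$ for $i<M$, and $r_M(h)=\frac\varepsilon2$.
> 3. **For** $i=1,\dots,M$, **while** $P\neq\emptyset$:
>
>    (a) Draw $q_i$.
>
>    (b) For each $h\in P$, set $L(h)=\hat f_i(h)-r_i(h)$ and $U(h)=\min\{U(h),\ \hat f_i(h)+r_i(h)\}$.
>
>    (c) Apply the two rules below, in any order, until neither applies. Here $P^*$ always denotes the $k$ members of the current pool with largest $U$, ties being broken by a fixed order. The threshold $\tau$ is the maximum of $U$ over $P\setminus P^*$, or $-\infty$ if that set is empty.
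>
>    - **Output rule.** If $h\in P^*$ and $L(h)\ge\tau-\varepsilon$, output $h$, remove it from $P$, and decrease $k$ by one.
>    - **Discard rule.** If $h\in P\setminus P^*$ and $U(h)\le L(h')$ for all $h'\in P^*$, remove $h$ from $P$.

The two rules are the tests of SW's Step 3(e), written in terms of $L$ and $U$, with the full tolerance $\varepsilon$ for early outputs. SW's exit conditions and final selection need no separate steps. When $|P|=k$, or in round $M$, the output rule makes all remaining outputs.

**Theorem 1.** *Let $H$ be finite, $1\le n<|H|$, and the examples i.i.d. Let $E$ and the $E_h$ satisfy (2), with $E$ vanishing. Then the algorithm of Table 1 draws at most $M$ examples and outputs a set $G$ of exactly $n$ hypotheses that satisfies (1).*

**Proof.** *Size.* Both rules preserve $0\le k\le|P|$. In round $M$, every $h\in P^*$ satisfies
$$L(h)+\varepsilon=\hat f_M(h)+\varepsilon/2\ge U(h)\ge\tau,$$
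so the output rule applies as long as $k>0$. Once $k=0$, the discard rule applies to everything left. Hence, by the end of round $M$, exactly $n$ hypotheses have been output and all others discarded.

*Confidence.* Imagine $q_1,\dots,q_M$ drawn in advance. By (2) and the union bound, $|\hat f_i(h)-f(h)|\le r_i(h)$ holds for all $h\in H$ and $i\le M$, except with probability at most
$$(M-1)|H|\cdot\frac{\delta}{2M|H|}+|H|\cdot\frac{\delta}{2|H|}\le\delta .$$
Assume that this event occurs. Then $L\le f\le U$ on the pool whenever a rule is applied.

*Comparison.* The threshold $\tau$ is the $(k+1)$-th largest value of $U$ in the pool, and it never increases. Indeed, step (b) can only lower $U$, an output removes one of the top $k$ while decreasing $k$, and a discard removes a hypothesis outside the top $k$.

Let $g\in G$. Among the discarded hypotheses of largest utility, let $h$ be the one discarded last. It suffices to show $f(h)\le f(g)+\varepsilon$.

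If $h$ is discarded after $g$ is output, then
$$f(h)\ \le\ \tau_{\text{when $h$ is discarded}}\ \le\ \tau_{\text{when $g$ is output}}\ \le\ f(g)+\varepsilon .$$

Otherwise, consider the moment when $h$ is discarded. By the discard rule, the $k$ members of $P^*$ all have utility at least $f(h)$. By the choice of $h$, none of them is discarded later. They are therefore exactly the $k$ outputs still to come. So $g$ is one of them, and $f(h)\le f(g)$. ∎

The corrected algorithm still stops early on easy problems. Let $f_{(j)}$ be the $j$-th largest utility, and put $\Delta=f_{(n)}-f_{(n+1)}$. The next result is not needed for Theorem 1.

**Theorem 2 (Termination).** *Under the assumptions of Theorem 1, suppose that $E_h=E$ for all $h$, and write $r_i$ for the common radius. With probability at least $1-\delta$, the algorithm does not go beyond any round $i$ with $4r_i\le\Delta+\varepsilon$.*

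**Proof.** Assume the confidence event above. It suffices to show that, throughout step (c) of such a round, every $h\in P^*$ passes the output rule. Note that $L(h)\ge U(h)-2r_i$.

If $\Delta\le\varepsilon$, then $2r_i\le\varepsilon$, and so $L(h)\ge\tau-\varepsilon$.

If $\Delta>\varepsilon$, the preceding proof forces $G$ to be the set of the $n$ best hypotheses. The pool thus contains exactly $k$ of these, each with $U\ge f_{(n)}$. Its other members have $U\le f_{(n+1)}+2r_i$. Hence $U(h)\ge f_{(n)}$ and $\tau\le f_{(n+1)}+2r_i$, which gives $L(h)-\tau\ge\Delta-4r_i\ge-\varepsilon$. ∎

## 5. Instantiations

Theorem 1 applies to any utility with a valid, vanishing confidence bound, whether or not it is an average. Averages are enough to show why the corrections are needed.

### 5.1 Instance-Averaging Functions

Let $f(h)$ be the expectation of an instance utility $u(h,q)$, and let $\hat f_m(h)$ be its sample mean. If $u$ takes values in $[0,\Lambda]$, Hoeffding's inequality gives the bound $E(m,\gamma)=\Lambda\sqrt{\ln(2/\gamma)/(2m)}$. Then $M=\lceil 2\Lambda^2\varepsilon^{-2}\ln(4|H|/\delta)\rceil$.

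Suppose instead that $u(h,q)$ always lies within $\rho_h$ of its mean and has variance at most $\sigma_h^2$. By Chebyshev's inequality,

$$E(m,\gamma)=\max_{h\in H}\ \min\Big\{\rho_h,\ \frac{\sigma_h}{\sqrt{m\gamma}}\Big\} \tag{3}$$

is a confidence bound. It vanishes and is nonincreasing in both arguments.

### 5.2 Negative Results

We first restate the original algorithm for the case $E_h=E$. It defines $M$ as in Table 1. In round $i$ it has a pool $H_i$ and $n_i$ outputs still to make. It uses the radius $r=E\big(i,\frac{\delta}{2M|H_i|}\big)$, and $H_i^*$ consists of the $n_i$ pool members with the highest estimates.

- It outputs a member of $H_i^*$ whose estimate leads every estimate in $H_i\setminus H_i^*$ by at least $2r-\varepsilon$.
- It discards a hypothesis whose estimate trails every estimate in $H_i^*$ by at least $2r$.
- After each round it increments $i$. It exits if $n_i=0$, or $|H_i|=n_i$, or $E\big(i,\frac{\delta}{2|H_i|}\big)\le\frac\varepsilon2$. It then fills the open places with the empirically best members of the pool.

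**Theorem 3.** *The original algorithm violates (1) for some instance-averaging utilities, estimated by sample means, with the confidence bound (3). More precisely:*

*(a) For every $\delta<1/32$, there is a problem with $|H|=3$ and $n=2$ on which it errs with probability at least $1/32$. This remains so if $|H_i|$ is replaced by $|H|$ in the confidence levels.*

*(b) For every $\delta<1/2$, there is a problem on which it errs with probability at least $1/2$. This remains so if it ranks by running upper bounds but keeps $|H_i|$ in the confidence levels.*

**Proof.** (a) Let $H=\{a,b,c\}$, $n=2$ and $\varepsilon=9$. An example consists of three independent fair coins, one per hypothesis. Each coin selects one of two instance utilities:

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| instance utility | 0 or 12 | 8 or 20 | 10 or 22 |
| true utility $f$ | 6 | 14 | 16 |

Use (3) with $\rho_h=\sigma_h=6$. Every level $\gamma$ that the algorithm uses is below $1/64$, whether computed from $|H_i|$ or from $|H|$. So $E(m,\gamma)=6>\varepsilon/2$ for $m\le64$, and the third exit condition does not hold in these rounds. An output requires a lead of $3$, and a discard requires a deficit of $12$.

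With probability $\frac18\cdot\frac14=\frac1{32}$, the first example gives $(a,b,c)$ the values $(12,8,10)$ and the second gives $(b,c)$ the values $(20,10)$. The run is then as follows.

- In round 1, $H_1^*=\{a,c\}$. Hypothesis $a$ leads $b$ by $4$ and is output. Hypothesis $c$ leads $b$ by only $2$ and stays. Nothing is discarded.
- In round 2, the estimates of $b$ and $c$ are $14$ and $10$. So $b$ leads by $4$ and is output.

Thus $G=\{a,b\}$, although $f(c)=16>15=f(a)+\varepsilon$.

(b) Take an integer $K\ge16/\delta$. Let $H=\{a,c_1,\dots,c_K\}$, $n=K$ and $\varepsilon=6$. An example consists of a uniform index $j\in\{1,\dots,K\}$ and an independent fair coin. It gives $c_j$ the value $3$ and every other $c_l$ the value $9$. It gives $a$ the value $4$ on heads and $0$ on tails. Then $f(c_l)=9-6/K>8=f(a)+\varepsilon$ for every $l$, so any run that outputs $a$ errs.

Use (3) with $\rho_a=\sigma_a=2$, $\rho_{c_l}=6$ and $\sigma_{c_l}=6/\sqrt K$. Then $E(1,\gamma)=6$ for $\gamma\le1/K$, while $E(m,\delta/4)\le3$ for all $m$.

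Suppose that the first coin shows heads. In round 1 the radius is $6$, and the only hypothesis outside $H_1^*$ is $c_j$, with estimate $3$. The other $K-1$ hypotheses $c_l$ have the required lead of $6$ and are output. Hypothesis $a$, with estimate $4$, stays, and so does $c_j$.

The pool now has two members, so the third exit condition holds. The last place goes to $a$, since $4>3$. With one example and a common radius, ranking by upper bounds gives the same run. ∎

## 6. Discussion and Related Results

In Theorem 3(a), every confidence interval used contains the true utility, so a sharper probability estimate cannot rescue the original theorem. The algorithm compares $a$ with $b$ and later $b$ with $c$, and it spends the tolerance twice. The run even has both properties named in SW's outline: no output is beaten by $\varepsilon$ by $n$ others, and the discard test removes none of the $n$ best. These properties therefore do not imply (1).

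Ranking by running upper bounds removes this failure. In the same run, $U(b)$ stays at $14$ after round 1, while $U(c)\ge f(c)=16$. So $b$ cannot overtake $c$ in round 2. In general, the falling threshold compares each output directly with every later discard, and the proof needs no auxiliary lemmas or separate analysis of the exits.

The correction stores one more number per hypothesis, and its confidence levels no longer relax as the pool shrinks. It may therefore use more examples than the original on some runs, though never more than the same bound $M$.

Our counterexamples use bounds that SW's definition admits, but not the particular bounds used in their experiments. We do not settle whether the original algorithm satisfies (1) for a specific choice such as the plain Hoeffding bound.
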